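\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\Sbar}{\overline{\mathcal{S}}}

\title{Identification and Second-Order Acceleration:\\ A Short Proof for the Subspace Cubic Newton--Proximal Gradient Method}
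\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia and Tao analyzed a method for composite optimization that alternates proximal-gradient steps with cubic Newton steps on a thresholded set of coordinates. They showed that it converges, identifies the support of its limit without nondegeneracy, and then reaches approximate second-order stationarity in $\mathcal{O}(\varepsilon^{-3/2})$ full Newton steps. We give a short, self-contained proof of this result. Convergence and identification follow from one nested sequence of balls, and full steps follow from the last rejected trial of the line search. The proof needs no Lipschitz continuity of the Hessian, no lower bound on the cubic weight, and no characterization of the global minimizers of the cubic model.
\end{abstract}

\noindent\textbf{Keywords} Composite optimization $\cdot$ Cubic regularization $\cdot$ Finite identification $\cdot$ Kurdyka--\L ojasiewicz property

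\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 65K05 $\cdot$ 90C30

\section{Introduction}

This paper concerns the composite problem
\[
\min_{\x\in\R^n}F(\x)=g(\x)+h(\x).
\]
Here $g:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $h:\R^n\to\R$ has an $L$-Lipschitz gradient. For an index set $\cS$, let $\R^{\cS}\subseteq\R^n$ be the subspace of vectors that vanish outside $\cS$. The following is assumed throughout.

\begin{assumption}\label{A1}
(i) For each $\x\in\dom F$, the function $\bu\mapsto F(\x+\bu)$ on $\R^{\supp(\x)}$ is twice continuously differentiable near $\zero$. (ii) $\underline F:=\inf F>-\infty$.
\end{assumption}

For such problems Xia and Tao \cite{XT} introduced the Subspace Cubic Newton--Proximal Gradient (SCN-PG) method. Their main result has four stages. Under the Kurdyka--\L ojasiewicz (KL) property, the iterates converge to a stationary point \cite[Theorem 3]{XT}. A threshold tuned to the KL exponent identifies the support of that point \cite[Theorem 5]{XT}. From some index $\widehat K$ on, full Newton steps are taken \cite[Theorem 6(iv),(v)]{XT}. Finally, an $(\varepsilon_g,\varepsilon_H)$-approximate second-order stationary point is reached within $\widehat K+\mathcal{O}(\max\{\varepsilon_g^{-3/2},\varepsilon_H^{-3/2}\})$ iterations \cite[Theorem 7]{XT}. We prove all four stages, as Theorems \ref{T1}--\ref{T4}, under weaker hypotheses.

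\subsection{Related works}

The closest work after \cite{XT} is that of Xia, Tao and Yin \cite{XTY}, who allow inexact Newton steps, a proximal-gradient line search and unknown KL exponents. Their setting retains the Lipschitz modulus of the restricted Hessian, the lower bound on the cubic weight in terms of that modulus, and a perturbed cubic upper bound on $F$ \cite[Assumption 1.1, Algorithm 1, Lemma 4.2]{XTY}. We treat the method of \cite{XT}, and our step-by-step comparison is with that paper.

Several ingredients below are known. The one-step KL estimate goes back to Attouch and Bolte \cite{AB}. We use the compact form given by Lewis and Tian \cite[Theorem 5.4]{LT}: our radius $R_k$ is their potential, and they note that it bounds the distance to the limit. For convergence to critical points they use a KL inequality made uniform over the cluster set \cite[Theorem 6.5]{LT}. Attouch, Bolte and Svaiter \cite{ABS} work at a single cluster point by an induction on partial sums, which our nested balls condense. Identification by a threshold that vanishes more slowly than the error is due to Facchinei, Fischer and Kanzow \cite{FFK}. Examining the last rejected trial is a classical device for Armijo rules \cite[Section 1.2]{Ber}. Counting long steps by their cubic decrease comes from Nesterov and Polyak \cite{NP}, and the use of local optimality conditions for the model is familiar from adaptive regularization \cite{CGT}.

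\subsection{Motivation and contributions}

The most involved part of \cite{XT} is the proof that full steps are accepted. It bounds the Newton directions, projects the iterates onto the limiting support, and splits the variation of the Hessian into three terms. It then compares the Lipschitz moduli at the iterates and at the limit, and bounds the stepsizes away from zero. This shows that the directions vanish, after which the argument is repeated with stepsize one. One may therefore ask:

\begin{center}
\textbf{\emph{Does the result follow directly from continuity of the Hessian?}}
\end{center}

\noindent It does, and the proof becomes simpler in three places.
\begin{itemize}
\item The quadratic damping in the model makes every short trial step acceptable (Lemma \ref{L1}). This replaces the cubic upper bound on $F$ and the global optimality theory of the subproblem \cite[Lemma 1, Propositions 1 and 2]{XT}.
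\item The last rejected trial is a fixed multiple of the accepted step, which tends to zero. Hence rejections must stop (Theorem \ref{T3}). This replaces the whole argument described above, and removes the hypotheses on Lipschitz moduli.
\item One chain of nested balls gives convergence, finite length and the error bound together (Theorem \ref{T1}). The description of the cluster set, the tail-sum estimate and the cardinality count \cite[Lemma 2, Theorem 4, Lemma 4]{XT} are no longer needed as separate steps.
\end{itemize}

\noindent\textbf{Organization.} Sections \ref{S2} and \ref{S3} fix the notation and recall the method. Sections \ref{S4}, \ref{S5} and \ref{S6} prove convergence, identification and the local complexity bound. Section \ref{S7} concludes.

\section{Preliminary}\label{S2}

Norms are Euclidean for vectors and spectral for matrices. The restricted derivatives $\nabla_{\cS}F(\z)$ and $\nabla^2_{\cS}F(\z)$ are the gradient and Hessian at $\zero$ of $\bu\mapsto F(\z+\bu)$ on $\R^{\cS}$. The limiting subdifferential is denoted by $\partial$; it satisfies $\partial F=\partial g+\nabla h$. We use Fermat's rule: if $D$ is continuously differentiable and $\x$ minimizes $F+D$, then $-\nabla D(\x)\in\partial F(\x)$. See \cite[Exercise 8.8 and Theorem 10.1]{RW} for both facts.

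\begin{definition}
$F$ has the \emph{KL property} at $\xb\in\dom\partial F$ if there are $\delta>0$, an open neighborhood $U$ of $\xb$, and a continuous concave function $\phi:[0,\delta)\to[0,\infty)$, with $\phi(0)=0$ and a continuous positive derivative on $(0,\delta)$, such that
\begin{equation}\label{KL}
\phi'\bigl(F(\x)-F(\xb)\bigr)\dist(\zero,\partial F(\x))\ge1
\quad\text{whenever }\x\in U,\ \ 0<F(\x)-F(\xb)<\delta.
\end{equation}
Such a $\phi$ is called \emph{desingularizing}. The property holds with \emph{exponent} $\theta\in(0,1)$ if one can take $\phi'(t)=\mu^{-1}t^{-\theta}$ for some $\mu>0$.
\end{definition}

\section{The SCN-PG Framework}\label{S3}

\begin{algo}[SCN-PG \cite{XT}]\label{alg}
Fix $\x^0=\y^0\in\R^n$, $0<\alpha<1/L$, $c,\eta>0$ and $q\in(0,1)$. For $k=1,2,\dots$:
\begin{enumerate}
\item Take $\x^k\in\prox_{\alpha g}(\y^{k-1}-\alpha\nabla h(\y^{k-1}))$, where $\prox_{\alpha g}(\z)=\arg\min\{g+\frac1{2\alpha}\|\cdot-\z\|^2\}$.
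\item Choose $\varepsilon_k\ge0$ and put $\cS^k=\{i\in\supp(\x^k):|x^k_i|\ge\varepsilon_k\}$.
\item Choose $\sigma_k>0$. With $\g^k=\nabla_{\cS^k}F(\x^k)$ and $H^k=\nabla^2_{\cS^k}F(\x^k)$, let $\bd^k$ minimize
\[
m_k(\bd)=\langle\g^k,\bd\rangle+\tfrac12\langle(H^k+\eta I)\bd,\bd\rangle+\tfrac{\sigma_k}{6}\|\bd\|^3
\quad\text{over }\bd\in\R^{\cS^k}.
\]
\item Set $\y^k=\x^k+\beta_k\bd^k$, where $\beta_k$ is the first $\beta$ among $1,q,q^2,\dots$ for which $\bu=\beta\bd^k$ satisfies
\begin{equation}\label{test}
F(\x^k+\bu)\le F(\x^k)-\tfrac\eta4\|\bu\|^2-\tfrac c6\|\bu\|^3.
\end{equation}
\end{enumerate}
\end{algo}

If $\cS^k=\emptyset$, then $\bd^k=\zero$, $\beta_k=1$ and $\y^k=\x^k$. In \cite{XT} it is also required that $\varepsilon_k>0$, which makes the condition $i\in\supp(\x^k)$ automatic, and that $\sigma_k$ be large relative to a Lipschitz modulus of the Hessian. Every run of that method is thus a run of Algorithm \ref{alg}. We write
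\[
s_k:=\|\x^k-\y^{k-1}\|+\|\y^{k-1}-\x^{k-1}\|\ \ge\ \|\x^k-\x^{k-1}\|.
\]

\section{Convergence Analysis}\label{S4}

\subsection{Descent property}

We first show that short trial steps are accepted, whatever the sizes of $\bd^k$ and $\sigma_k$.

\begin{lemma}\label{L1}
A step $\bu=\beta\bd^k$ with $\beta\in(0,1]$ satisfies \eqref{test} if
\begin{equation}\label{short}
c\|\bu\|\le\tfrac{3\eta}4
\qquad\text{and}\qquad
\|\nabla^2_{\cS^k}F(\x^k+t\bu)-H^k\|\le\tfrac\eta4\quad\text{for all }t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
From $m_k(\bd^k)\le m_k(-\bd^k)$ we get $\langle\g^k,\bd^k\rangle\le0$. Since $\beta^3\le\beta^2\le\beta$, a termwise comparison gives $m_k(\bu)\le\beta^2m_k(\bd^k)\le\beta^2m_k(\zero)=0$. Hence $\langle\g^k,\bu\rangle+\frac12\langle H^k\bu,\bu\rangle\le-\frac\eta2\|\bu\|^2$. By Taylor's theorem and \eqref{short},
\[
F(\x^k+\bu)-F(\x^k)\le-\tfrac\eta2\|\bu\|^2+\tfrac\eta8\|\bu\|^2\le-\tfrac\eta4\|\bu\|^2-\tfrac c6\|\bu\|^3.\qedhere
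\]
\end{proof}

The next lemma collects the standard proximal-gradient estimates. Put $a:=\min\{\frac14(\frac1\alpha-L),\frac\eta8\}$ and $b:=\frac1\alpha+L$.

\begin{lemma}\label{L2}
Algorithm \ref{alg} is well defined. For all $k\ge1$ and $\z\in\R^n$, we have $F(\x^{k+1})\le F(\y^k)$ and
\begin{align}
F(\x^{k+1})+a\,s_{k+1}^2&\le F(\x^k),\label{dec}\\
\dist(\zero,\partial F(\x^k))&\le b\,s_k,\label{sub}\\
F(\x^k)&\le F(\z)+\tfrac b2\|\z-\y^{k-1}\|^2.\label{comp}
\end{align}
\end{lemma}

\begin{proof}
Write $\y=\y^{k-1}$. Step 1 says that $\x^k$ minimizes $F+D$, where
\[
D(\z)=\tfrac1{2\alpha}\|\z-\y\|^2-\bigl[h(\z)-h(\y)-\langle\nabla h(\y),\z-\y\rangle\bigr].
\]
Since $\nabla h$ is $L$-Lipschitz,
\[
\tfrac12(\tfrac1\alpha-L)\|\z-\y\|^2\le D(\z)\le\tfrac b2\|\z-\y\|^2,\qquad\|\nabla D(\z)\|\le b\|\z-\y\|.
\]
Thus $F+D$ is proper, lower semicontinuous and coercive, so $\x^k$ exists and lies in $\dom F$. The model $m_k$ is coercive, so $\bd^k$ exists. By Assumption \ref{A1}(i), \eqref{short} holds for all small $\beta$, so Step 4 terminates.

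Fermat's rule gives \eqref{sub}. The inequality $F(\x^k)+D(\x^k)\le F(\z)+D(\z)$ gives \eqref{comp} and, for $\z=\y$,
\[
F(\x^k)+\tfrac12(\tfrac1\alpha-L)\|\x^k-\y^{k-1}\|^2\le F(\y^{k-1}).
\]
Add this inequality at index $k+1$ to \eqref{test} with $\bu=\y^k-\x^k$. As $(v+w)^2\le2v^2+2w^2$, we obtain \eqref{dec}.
\end{proof}

\subsection{Global Convergence}

\begin{assumption}\label{A2}
$F$ is coercive and has the KL property at every point of $\dom\partial F$.
\end{assumption}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, $\sum_ks_k<\infty$, and $\{\x^k\}$ and $\{\y^k\}$ converge to a common point $\xb$ with $\zero\in\partial F(\xb)$. For any desingularizing function $\phi$ at $\xb$ and all large $k$,
\begin{equation}\label{radius}
\|\x^k-\xb\|\le R_k:=s_k+\tfrac ba\,\phi(r_k),\qquad\text{where } r_k:=F(\x^k)-F(\xb).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{dec}, $F(\x^k)$ decreases to a finite limit and $s_k\to0$. By coercivity, a subsequence of $\{\x^k\}$ tends to some $\xb$. Along it $\y^{k-1}\to\xb$ as well, so lower semicontinuity and \eqref{comp} give
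\[
F(\xb)\le\lim_kF(\x^k)\le F(\z)+\tfrac b2\|\z-\xb\|^2\qquad\text{for all }\z.
\]
Taking $\z=\xb$ shows that $r_k\downarrow0$. Moreover, $\xb$ minimizes the right-hand side, so $\zero\in\partial F(\xb)$.

Take $\delta,U,\phi$ as in \eqref{KL}, and consider only indices with $r_k<\delta$. Then $R_k\to0$. We claim that
\begin{equation}\label{shrink}
\x^k\in U\quad\Longrightarrow\quad s_{k+1}\le R_k-R_{k+1}.
\end{equation}
If $r_k=0$, then \eqref{dec} gives $s_{k+1}=R_{k+1}=0$, and the claim holds. Otherwise \eqref{KL} and \eqref{sub} give $b\,s_k\phi'(r_k)\ge1$. By concavity and \eqref{dec},
\[
\tfrac ba\bigl(\phi(r_k)-\phi(r_{k+1})\bigr)\ge b\,\phi'(r_k)s_{k+1}^2\ge\frac{s_{k+1}^2}{s_k}\ge2s_{k+1}-s_k,
\]
which is \eqref{shrink}.

Let $B_k$ be the closed ball with center $\x^k$ and radius $R_k$. By \eqref{shrink}, $B_k\subseteq U$ implies $B_{k+1}\subseteq B_k$. Since $\xb$ is a cluster point and $R_k\to0$, some $B_{k_0}$ lies in $U$. Therefore
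\[
U\supseteq B_{k_0}\supseteq B_{k_0+1}\supseteq\cdots.
\]
Each of these balls contains all later centers, and hence the cluster point $\xb$. This proves \eqref{radius}, so $\x^k\to\xb$, and $\y^k\to\xb$ because $\|\y^k-\x^k\|\le s_{k+1}$. Summing \eqref{shrink} gives $\sum_{k>k_0}s_k\le R_{k_0}$.
\end{proof}

\section{Finite Identification via Thresholding}\label{S5}

Let $\Sbar:=\supp(\xb)$. A vanishing threshold finds $\Sbar$ provided that it dominates the radius $R_k$.

\begin{theorem}\label{T2}
In the setting of Theorem \ref{T1}, let $F$ have KL exponent $\theta\in(0,1)$ at $\xb$. Let $\varepsilon_k=Cs_k^\gamma$, where $C>0$ and $0<\gamma<\min\{1,(1-\theta)/\theta\}$. Then $\cS^k=\Sbar$ for all large $k$.
\end{theorem}

\begin{proof}
For large $k$, \eqref{KL} and \eqref{sub} give $\mu r_k^\theta\le b\,s_k$; this is trivial if $r_k=0$. Since $\phi(t)$ is a multiple of $t^{1-\theta}$ and $s_k\to0$, \eqref{radius} yields a constant $C'$ such that
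\[
\|\x^k-\xb\|\le s_k+C's_k^{(1-\theta)/\theta}\le\varepsilon_k/2\qquad\text{for all large }k.
\]
If $i\notin\Sbar$, then $|x_i^k|\le\varepsilon_k/2$. So either $x_i^k=0$ or $|x_i^k|<\varepsilon_k$, and $i\notin\cS^k$. If $i\in\Sbar$, then $|x_i^k|\to|\overline x_i|>0$ while $\varepsilon_k\to0$, so eventually $i\in\cS^k$.
\end{proof}

\section{Local Convergence}\label{S6}

The local analysis uses the first half of \cite[Assumption 3]{XT}, and only at the limit.

\begin{assumption}\label{A3}
$\nabla^2_{\Sbar}F$ exists and is continuous on a neighborhood of $\xb$ in $\R^n$.
\end{assumption}

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T2}, let Assumption \ref{A3} hold. For every $M\ge0$ there is $K\ge1$ such that, for all $k\ge K$ and $t\in[0,1]$,
\begin{equation}\label{regime}
\cS^k=\Sbar,\qquad\beta_k=1,\qquad\|\nabla^2_{\Sbar}F(\x^k+t\bd^k)-H^k\|\le\tfrac\eta2+Mt\|\bd^k\|.
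\end{equation}
\end{theorem}

\begin{proof}
Put $\bu^k:=(\y^k-\x^k)/q$. We have $\bu^k\to\zero$, $\x^k\to\xb$, and eventually $\cS^k=\Sbar$. By Assumption \ref{A3}, $\bu^k$ therefore satisfies \eqref{short} for all large $k$. If $\beta_k<1$ for such a $k$, then $\bu^k=(\beta_k/q)\bd^k$ was tried and rejected, contrary to Lemma \ref{L1}. Hence $\beta_k=1$ and $\bd^k=q\bu^k$, and the Hessian bound in \eqref{regime} follows from the one in \eqref{short}.
\end{proof}

As in \cite{XT}, call $\y^k$ an \emph{$(\varepsilon_g,\varepsilon_H)$-approximate second-order stationary point} if
\begin{equation}\label{sosp}
\|\nabla_{\Sbar}F(\y^k)\|\le\varepsilon_g\qquad\text{and}\qquad\nabla^2_{\Sbar}F(\y^k)\succeq-\sqrt{\varepsilon_H}\,I.
\end{equation}
The next bound holds from \emph{any} index after which \eqref{regime} is valid, so no iterations are absorbed by enlarging $K$.

\begin{theorem}\label{T4}
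In the setting of Theorem \ref{T3}, suppose that $\overline\sigma:=\sup_k\sigma_k<\infty$. Take any $M\ge0$ and $K\ge1$ such that \eqref{regime} holds for all $k\ge K$, and put $\Lambda:=M+\overline\sigma$. Let $\varepsilon_g,\varepsilon_H>0$ and
\begin{equation}\label{eta}
0<\eta\le\tfrac13\min\bigl\{\sqrt{\Lambda\varepsilon_g},\sqrt{\varepsilon_H}\bigr\}.
\end{equation}
Then \eqref{sosp} fails for at most
\[
N:=\frac{6\,(F(\x^K)-\underline F)}{c\,\tau^3}
\quad\text{indices }k\ge K,\qquad\text{where }
\tau:=\min\Bigl\{\sqrt{\frac{\varepsilon_g}{\Lambda}},\frac{\sqrt{\varepsilon_H}}{2\Lambda}\Bigr\}.
\]
In particular, \eqref{sosp} is reached within $K+N=K+\mathcal{O}\bigl(\max\{\varepsilon_g^{-3/2},\varepsilon_H^{-3/2}\}\bigr)$ iterations.
\end{theorem}

\begin{proof}
Fix $k\ge K$ with $\|\bd^k\|\le\tau$, and let $e(\bu):=F(\x^k+\bu)-m_k(\bu)$ on $\R^{\Sbar}$. Then $\nabla e(\zero)=\zero$. The Hessian of $\frac16\|\bu\|^3$ has norm $\|\bu\|$, so \eqref{regime} gives
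\[
\|\nabla^2e(t\bd^k)\|\le\tfrac{3\eta}2+\Lambda\tau t\qquad(0\le t\le1).
\]
Now $\y^k=\x^k+\bd^k$, and the minimizer $\bd^k$ satisfies $\nabla m_k(\bd^k)=\zero$ and $\nabla^2m_k(\bd^k)\succeq0$. Integrating the last bound over $t$ for the gradient, and taking $t=1$ for the Hessian, we obtain from \eqref{eta}
\begin{align*}
\|\nabla_{\Sbar}F(\y^k)\|&=\|\nabla e(\bd^k)\|\le\tfrac{3\eta}2\tau+\tfrac\Lambda2\tau^2\le\varepsilon_g,\\
\nabla^2_{\Sbar}F(\y^k)&\succeq\nabla^2e(\bd^k)\succeq-\bigl(\tfrac{3\eta}2+\Lambda\tau\bigr)I\succeq-\sqrt{\varepsilon_H}\,I.
\end{align*}
Thus every $k\ge K$ that violates \eqref{sosp} has $\|\bd^k\|>\tau$. For such $k$, Lemma \ref{L2} and \eqref{test} give $F(\x^{k+1})\le F(\y^k)\le F(\x^k)-\frac c6\tau^3$. The values $F(\x^k)$ are nonincreasing and at least $\underline F$, so this happens at most $N$ times.
\end{proof}

\begin{remark}[Recovering the original statement]
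Assumptions 1--3 of \cite{XT}, together with its KL hypothesis, imply ours. The hypotheses of Theorem \ref{T2} are in force throughout \cite[Section 6]{XT}. The constant $M=M(\xb)$ and the index $K=\widehat K$ of \cite[Theorem 6]{XT}, taken after identification, satisfy \eqref{regime} by their definition. The condition imposed in \cite[Theorem 7]{XT} is
\[
\eta\le\min\Bigl\{\tfrac13\sqrt{\Lambda\varepsilon_g},\ \frac{2\overline\sigma+2M}{6\overline\sigma+9M}\sqrt{\varepsilon_H}\Bigr\}.
\]
It implies \eqref{eta}, because the last fraction is at most $\frac13$. Theorem \ref{T4} therefore gives that theorem with the same $\widehat K$ and for its whole range of $\eta$. As in \cite{XT}, the bound is local: $K$ may depend on $\eta$, and no estimate of $K$ is claimed.
\end{remark}

\begin{remark}[The constant]
The constant hidden in $\mathcal{O}$ can be matched too. By \cite[Proposition 1]{NP}, a global minimizer of $m_k$ satisfies $H^k+(\eta+\frac{\sigma_k}2\|\bd^k\|)I\succeq0$. With \eqref{regime}, this replaces $\Lambda\tau$ by $(M+\overline\sigma/2)\tau$ in the Hessian estimate above. For $\eta$ in the range of \cite{XT}, the second entry of $\tau$ may then be raised to $2\sqrt{\varepsilon_H}/(3M+2\overline\sigma)$, the value obtained there.
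\end{remark}

\section{Conclusions}\label{S7}

The analysis of SCN-PG rests on two facts: the limit lies in a shrinking ball around each late iterate, and the line search accepts every short trial step. Neither involves a Lipschitz modulus of the Hessian. The results of \cite{XT} proved here thus hold without the existence or lower semicontinuity of that modulus, and without excluding the limit $\xb=\zero$. The weights $\sigma_k$ need only be positive, and bounded for Theorem \ref{T4}. The same proof therefore covers the adaptive variant \cite[Algorithm 2]{XT}, whose weights lie in $(0,\max\{\sigma_1,\sigma_{\max}\}]$.

\end{document}
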